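\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\I{\mathbb{I}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\cA{\mathcal{A}}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cX{\mathcal{X}}
\def\one{\mathbf{1}}
\def\Vfix{\mathcal{V}_{\rm fix}}
\def\Vrand{\mathcal{V}_{\rm rand}}
\def\Vall{\mathcal{V}_{\rm all}}

\title{Optimal Active Inference for $U$-Statistics\\ at Every Order of Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

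\begin{document}
\maketitle

\begin{abstract}
Degenerate $U$-statistics underlie many two-sample, independence and goodness-of-fit tests. When only a fraction $b$ of the labels can be acquired, the optimal sampling rule is known in the non-degenerate case, and \citet{wang} left the degenerate case open. We solve this problem for every square-integrable kernel. If the first nonzero Hoeffding component has order $d$, the optimal rule is characterized by a fixed-point equation. A coordinatewise augmented estimator then attains the smallest asymptotic variance, of order $n^{-d}$, among all unbiased estimators. For learned rules we give a finite-sample variance bound and a limit theorem that needs no convergence rate. We also determine how much more general designs can gain. Drawing the rule at random reduces the variance by a factor of at most $b^{1-d}$, and this is sharp. Arbitrary sequential designs gain a further factor whose worst case has order $\log^{d-1}(1/b)$, and equals $(2+o(1))\log(1/b)$ when $d=2$.
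\end{abstract}

\section{Introduction}

$U$-statistics \citep{hoeffding} are the standard unbiased estimators of parameters that average a kernel over several independent observations. Let $Z_i=(X_i,Y_i)$, $i\in[n]$, be i.i.d.\ with law $P$, and let $h$ be a symmetric, square-integrable, non-constant kernel of degree $r$. The target and its $U$-statistic are
\[
\theta^*=\E[h(Z_1,\ldots,Z_r)],\qquad U_n(h)=\binom nr^{-1}\sum_{S\subset[n],\,|S|=r}h(Z_S).
\]
Let $\cH_k$ be the space of symmetric kernels in $L^2(P^k)$ that integrate to zero in each argument. The Hoeffding decomposition reads
\begin{equation}\label{eq:hoeff}
U_n(h)=\theta^*+\sum_{k=d}^r\binom rk U_n(h^{(k)}),\qquad h^{(k)}\in\cH_k,\quad f:=h^{(d)}\neq0 .
\end{equation}
We call $d$ the \emph{rank}. Rank one is the non-degenerate case. Rank two occurs under the null hypothesis for the Cram\'er--von Mises statistic and for kernel two-sample and independence statistics.

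Often the covariates $X_i$ are cheap, while only $n_b=bn$ of the labels $Y_i$ can be bought. Active inference \citep{zrnic} labels unit $i$ with a probability $\pi(X_i)$ and uses these labels to correct model predictions. \citet[Theorem 2.2]{wang} optimize $\pi$ for an augmented inverse probability weighted (AIPW) $U$-statistic. Their theorem concerns rank one, a single estimator, and independent labeling decisions. They name the optimal rule for degenerate kernels as an open problem, and suggest a fixed-point relation for $d=2$ without proof.

This paper removes all three restrictions. The results are the following.
\begin{itemize}
\item For every rank, sampling rule and sample size, we give a variance lower bound for all unbiased estimators, attained whenever the rule is bounded away from zero. We then characterize the optimal rule (Theorem~\ref{thm:opt}).
\item With a learned rule and a learned prediction model, the estimator stays unbiased and keeps variance $O(n^{-d})$. Consistency of the two inputs suffices for the oracle limit law (Theorem~\ref{thm:learn}).
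\item For $d\ge2$, independent labeling need not be optimal. We find the exact optimum over randomly drawn rules. The largest possible gain is $b^{1-d}$ (Theorem~\ref{thm:rand}).
\item We bound the variance under every design, including those that inspect the whole pool and all earlier labels. The largest further gain has order $\log^{d-1}(1/b)$, with exact leading constant $2$ at rank two (Theorem~\ref{thm:all}).
\end{itemize}

\subsection{Related works}

\paragraph{$U$-statistics}
\citet{kim} study semi-supervised $U$-statistics, where the labeled units are a uniform sample. For bivariate kernels they give an estimator that adapts to degeneracy, together with optimality results. Our estimator extends this kind of augmentation, which also appears in \citet{rotnitzky}, to any degree and any sampling rule. \citet{lee} use unlabeled data in kernel two-sample tests. These papers do not choose which units to label. In survey sampling, \citet{godambe} give the classical variance bound for totals, and \citet{liu} study admissibility for polynomial population functions. \citet{davy} use survey designs to approximate empirical pairwise losses. Our lower bounds start from the higher-order score argument of \citet{bhatt}.

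\paragraph{Active inference}
The closest work is \citet{wang}, from which we take the setting, the trimming device and a coupling of labeling decisions. \citet{ma} optimize labeling policies through efficient influence functions, which covers non-degenerate $U$-statistics. For first-order problems, \citet{armstrong} shows that sequential designs do not improve on the best independent allocation; see also \citet{li}. The rank-one cases of our optimality statements are thus essentially known. The new content is $d\ge2$, where the influence function vanishes and the conclusion about sequential designs changes.

\paragraph{Query complexity}
A sequential design is a randomized decision tree. \citet{tal} and \citet{sherstov} bound the $\ell_1$ norm of the order-$d$ Fourier coefficients of bounded decision trees, and a factor $(\log n)^{(d-1)/2}$ appears there. Our logarithms are analogous. We need a different inequality, which compares adaptive and non-adaptive sampling for each kernel separately, allows unbounded outputs, and depends on $b$ rather than $n$.

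\section{Active Inference for Degenerate $U$-statistics}

\subsection{Coordinatewise AIPW $U$-statistic}

Fix $b\in(0,1)$ and let $\cP_b=\{\pi:\cX\to[0,1]:\E[\pi(X)]\le b\}$. Under a rule $\pi$, the label $Y_i$ is observed when $\xi_i=1$. Here $\xi_i=\I\{\omega_i\le\pi(X_i)\}$, and the $\omega_i$ are uniform on $(0,1)$, independent of each other and of the data. An estimator $T$ is \emph{unbiased} if $\E_{P'}[T]=\E_{P'}[h(Z_1,\ldots,Z_r)]$ for every law $P'$ with a bounded density with respect to $P$. Variances are evaluated at $P$. In our lower bounds, both the design and the estimator may depend on $P$.

For a kernel depending only on the labels and predictions $\hat Y=\mu(X)$, the AIPW statistic of \citet{wang} corrects a tuple only when all its members are labeled. This can destroy degeneracy. Put $h_1^\mu(y)=\E[h(y,\hat Y_2,\ldots,\hat Y_r)]$. When $d\ge2$, their variance formula still contains the term
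\[
\frac{r^2}{n}\,\E\Big[\{\theta^*-h_1^\mu(\hat Y)\}^2\Big(\frac1{\pi(X)}-1\Big)\Big],
\]
which in general is nonzero, whereas $\Var(U_n(h))$ has order $n^{-d}$.

We therefore correct one argument at a time. Let $K$ be the conditional law of $Y$ given $X$, and let $\tilde K$ be a working model for it, such as the point mass at $\mu(X)$. Write $K_j$ and $\tilde K_j$ for the operators that integrate out the $j$th label given the $j$th covariate. Define
\begin{equation}\label{eq:est}
\cA_j=\tilde K_j+\frac{\xi_j}{\pi(X_j)}(I-\tilde K_j),\qquad
U^{\pi,\tilde K}=\binom nr^{-1}\sum_{|S|=r}\Big(\prod_{j\in S}\cA_j\Big)h(Z_S).
\end{equation}
This statistic uses $Y_j$ only if $\xi_j=1$.

\begin{proposition}[Unbiasedness]\label{prop:unb}
Let $\pi$ be bounded away from zero, and suppose that $h$ is bounded or $\tilde K=K$. Then $\E[U^{\pi,\tilde K}\mid Z_1,\ldots,Z_n]=U_n(h)$.
\end{proposition}

\subsection{Optimal sampling rule at every rank}

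For a kernel $g$ of $k$ arguments and $A\subset[k]$, put
\[
g_A=\prod_{j\in A}(I-K_j)\prod_{j\notin A}K_j\,g .
\]
Then $g=\sum_Ag_A$, and $g_A$ involves only the labels indexed by $A$. With $0/0=0$, set
\begin{equation}\label{eq:Vk}
a_{n,k}=\binom rk^2\binom nk^{-1},\qquad
V_k(\pi)=\sum_{A\subset[k]}\E\bigg[\frac{(h^{(k)}_A)^2}{\prod_{j\in A}\pi(X_j)}\bigg].
\end{equation}
The leading criterion is $V=V_d$. In terms of $s_k(X_1,\ldots,X_k)=\E[f_{[k]}^2\mid X_1,\ldots,X_k]$, it equals
\[
V(\pi)=\sum_{k=0}^d\binom dk\E\bigg[\frac{s_k(X_1,\ldots,X_k)}{\pi(X_1)\cdots\pi(X_k)}\bigg].
\]
The value of a label at $x$ now depends on where the other labels are taken. It is measured by
\[
G_\pi(x)=\sum_{k=1}^dk\binom dk\E\bigg[\frac{s_k(x,X_2,\ldots,X_k)}{\pi(X_2)\cdots\pi(X_k)}\bigg].
\]
Let $\cX_0$ be the set on which this score is positive for $\pi\equiv1$.

\begin{theorem}[Optimal sampling probabilities at every rank]\label{thm:opt}
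\leavevmode
\begin{enumerate}
\item[(a)] For every $n\ge r$ and $\pi\in\cP_b$, every unbiased estimator satisfies
\[
\Var(T)\ \ge\ \sum_{k=d}^ra_{n,k}V_k(\pi).
\]
If $\pi$ is bounded away from zero, equality holds for $T=U^{\pi,K}$.
\item[(b)] If $\Pr(X\in\cX_0)\le b$, then $\pi^*=\I_{\cX_0}$ minimizes $V$ on $\cP_b$. Otherwise $V$ has an a.e.\ unique minimizer $\pi^*$. It is the only rule with $V(\pi^*)<\infty$ that satisfies, for some $c>0$,
\begin{equation}\label{eq:fp}
\pi^*(X)=\min\big\{1,\ c\sqrt{G_{\pi^*}(X)}\big\}\quad\text{a.s.},\qquad \E[\pi^*(X)]=b .
\end{equation}
\item[(c)] For any rules $\pi_n\in\cP_b$ and any unbiased estimators $T_n$, $\liminf_n\Var(T_n)/a_{n,d}\ge V(\pi^*)$. The limit $V(\pi^*)$ is attained by $U^{\pi_n,K}$ with $\pi_n=\tau_n\pi^*+(1-\tau_n)b$ and $\tau_n=1-1/\log n$.
\end{enumerate}
\end{theorem}

The criterion $V$ is convex, so finding $\pi^*$ is a convex program. For $d=1$ we have $G_\pi(X)=\Var(f(Z)\mid X)$, and \eqref{eq:fp} is capped Neyman allocation. The score of \citet{wang} is this conditional variance plus a squared prediction bias. Note that $c$ must be fixed after capping, since otherwise part of the budget may go unused. For $d=2$,
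\[
G_\pi(x)=2s_1(x)+2\,\E[s_2(x,X)/\pi(X)].
\]
The second term has the form anticipated in \citet[Appendix D]{wang}. The first term comes from pairing a label with the covariate of another unit.

\begin{example}[Testing conditional means]\label{ex:block}
Let $X$ take finitely many values with probabilities $p_x$. Suppose $\E[Y\mid X]=0$ and $\Var(Y\mid X=x)=\sigma_x^2>0$, and let $h=\I\{x_1=\cdots=x_d\}\,y_1\cdots y_d$. Then $V(\pi)=\sum_x(p_x\sigma_x^2/\pi(x))^d$ and
\[
\pi^*(x)=\min\big\{1,\ c'\,(p_x^{d-1}\sigma_x^{2d})^{1/(d+1)}\big\}.
\]
For $d\ge2$, large strata are sampled at a higher rate even when all variances agree.
\end{example}

\subsection{Active $U$-statistics with learned rules}

In practice $K$ and $\pi^*$ are replaced by estimates $\hat K$ and $\hat\pi:\cX\to[0,1]$ computed from independent pilot data. Algorithm~\ref{alg:main} gives the procedure.

\begin{algorithm}[htbp]
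\caption{Coordinatewise active $U$-statistic}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Covariates $X_1,\ldots,X_n$; fraction $b$; kernel $h$ and rank $d$; pilot data; weight $\tau\in(0,1)$.
\STATE From the pilot data, fit $\hat K$ and an estimate $\hat\pi$ of the minimizer of $V$.
\STATE Set $\hat\pi_\tau=\tau\hat\pi+(1-\tau)b$.
\STATE Query each $Y_i$ independently with probability $\hat\pi_\tau(X_i)$.
\STATE Return $\hat U=U^{\hat\pi_\tau,\hat K}$ from \eqref{eq:est}.
\end{algorithmic}
\end{algorithm}

\paragraph{Finite-sample bound and limit law}
Put $\lambda=(1-\tau)b$ and $\pi^*_\tau=\tau\pi^*+\lambda$. We measure the pilot errors by
\[
\delta=\max_{A\subset[d]}\Big\|\prod_{j\in A}\hat K_jf-\prod_{j\in A}K_jf\Big\|_{L^2(P^d)},\qquad
\eta=\int|\hat\pi-\pi^*|\,dP_X .
\]
Given the pilot, the expected number of queries is at most $n(b+\eta)$. Let $\phi=\cA_1\cdots\cA_df$, built from $(\pi_\tau^*,K)$ and viewed as a kernel in the variables $(Z_i,\omega_i)$.

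\begin{theorem}[Guarantees for learned rules]\label{thm:learn}
Suppose Assumption~\ref{ass:learn} holds, so that $|h|\le B$. For every $n\ge r$, $\hat U$ is unbiased given the pilot, and
\[
\Var(\hat U\mid\text{\rm pilot})\le a_{n,d}\Big\{\sqrt{\tau^{-d}V(\pi^*)}+C\lambda^{-d/2}\big(\delta+B\sqrt{\eta/\lambda}\big)\Big\}^2+CB^2\sum_{k=d+1}^r(n\lambda)^{-k},
\]
where $C$ depends only on $r$. If $\tau$ is fixed and $\delta,\eta\to0$ in probability, then
\[
n^{d/2}(\hat U-\theta^*)\ \Rightarrow\ \binom rd\,\mathcal I_d(\phi).
\]
Here $\mathcal I_d(\phi)$ is a multiple Wiener--It\^o integral, with variance $d!\,V(\pi_\tau^*)\le d!\,\tau^{-d}V(\pi^*)$.
\end{theorem}

The rate $n^{-d}$ therefore survives any misspecification of $\hat K$. At rank one the limit is normal. For comparison, \citet[Theorem 2.4]{wang} assume that the learned rule converges uniformly at rate $n^{-1/2}$.

\section{Active Inference with General Designs}

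We now let the labeling decisions be dependent. A \emph{design} sees all covariates and an independent random seed. It queries labels one at a time, and each choice, including the choice to stop, may depend on everything seen so far. We still write $\xi_i$ for the indicator that $Y_i$ is queried, and we require $n^{-1}\sum_i\xi_i\le b+o_p(1)$. For a class $\mathcal C$ of designs, define
\[
\mathcal V_{\mathcal C}=\inf\ \liminf_{n\to\infty}\ \Var(T_n)/a_{n,d},
\]
where the infimum runs over sequences of designs in $\mathcal C$ and unbiased estimators. We write $\Vfix$ for the deterministic rules of Section 2, $\Vrand$ for the random rules defined next, and $\Vall$ for all designs. Thus $\Vall\le\Vrand\le\Vfix=V(\pi^*)$.

\subsection{Optimal random sampling rule}

A \emph{random rule} draws $\Pi\in\cP_b$ independently of the data and then samples according to $\Pi$. Its joint inclusion probabilities are $m_k(x_1,\ldots,x_k)=\E[\Pi(x_1)\cdots\Pi(x_k)]$, with $m_0=1$. Define $V_k(m)$ by putting $m_{|A|}(X_A)$ in the denominator of \eqref{eq:Vk}, and let $V(m)=V_d(m)$. For $g\in\cH_k$, put
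\[
Q(g,m)=\sum_{A\subset[k]}\E\big[g_A^2\,m_{|A|}(X_A)\big],\qquad Q^*(g)=\sup_{\pi\in\cP_b}Q(g,\pi),
\]
where a deterministic $\pi$ stands for $m_k=\pi^{\otimes k}$.

\begin{theorem}[Optimal random rule]\label{thm:rand}
With the infimum taken over random rules,
\begin{equation}\label{eq:dual}
\Vrand=\inf V(m)=\sup_{g\in\cH_d}\big\{2\langle f,g\rangle-Q^*(g)\big\}.
\end{equation}
Moreover, for every $b$ and $d$, the supremum of $\Vfix/\Vrand$ over all pairs $(P,h)$ of rank $d$ equals $b^{1-d}$.
\end{theorem}

Example~\ref{ex:block} explains the gain. There only tuples within one stratum matter. Labeling a random fraction $b$ of the strata in full captures each such tuple with probability $b$, whereas uniform sampling captures it with probability $b^d$.

\subsection{Sequential sampling}

A sequential design can also seek out labels whose partners have already turned out to be large. The next theorem determines how much this can help. Write $\Lambda=\log(1/b)$.

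\begin{theorem}[Value of sequential sampling]\label{thm:all}
If $d=1$, then $\Vall=\Vrand=\Vfix$. For $d\ge2$ the following hold.
\begin{enumerate}
\item[(a)] For each $\epsilon\in(0,1)$ there is a constant $C_{d,\epsilon}$ such that, for every $b\in(0,1)$ and every $(P,h)$ of rank $d$,
\begin{equation}\label{eq:Gamma}
\Vrand\le\Gamma_d\,\Vall,\qquad
\Gamma_d=(d-1)!\,\{(2+\epsilon)\Lambda\}^{d-1}+C_{d,\epsilon}(1+\Lambda)^{d-2}.
\end{equation}
\item[(b)] As $b\to0$, there are pairs $(P,h)$ of rank $d$, depending on $b$, with
\[
\Vrand\ge(1-o(1))\,4^{2-d}(2\Lambda)^{d-1}\,\Vall .
\]
\end{enumerate}
Hence $\sup_{P,h}\Vrand/\Vall$ has order $\log^{d-1}(1/b)$ as $b\to0$, and equals $(2+o(1))\log(1/b)$ for $d=2$.
\end{theorem}

Part (a) needs only a second moment and involves no dimension. Its proof writes the observable part of a degenerate $U$-statistic as an iterated martingale sum, and pays one logarithm at each of $d-1$ levels. The design in part (b) follows unusually large partial sums through an expander graph. Thresholding these sums creates a bias. The bias has Hermite degree at least three, so a rarely used second design can remove it exactly at negligible cost.

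\section{Discussion}

Three questions remain. First, $\Vfix$ and $\Vrand$ are determined exactly for every $(P,h)$, but $\Vall$ is determined only within the factor \eqref{eq:Gamma}. For $d\ge3$, the leading constant of the worst-case factor is also open. Second, the results of Section 3 are oracle statements at a given $P$. We do not show that those gains can be learned from a pilot sample, or that they persist at nearby laws. Third, Theorem~\ref{thm:learn} takes consistent pilot estimates as given. The best way to construct them under a small pilot budget deserves study.

\appendix
\section{Technical proofs}

\subsection{Assumptions}

Throughout, the sample spaces are standard Borel and random rules are jointly measurable. The following condition is used only in Theorem~\ref{thm:learn}.

\begin{assumption}[Regularity for learned rules]\label{ass:learn}
We have $|h|\le B$. For $1\le k<d$, the function $h^{(k)}(z_1,\ldots,z_k)=\int h\,d\{(\delta_{z_1}-P)\times\cdots\times(\delta_{z_k}-P)\times P^{r-k}\}$ vanishes everywhere.
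\end{assumption}

The second requirement allows imputed labels outside the support of $P$. It is empty at rank one. Besides the Doob and Burkholder inequalities, we use four published results.
\begin{enumerate}
\item[(F1)] Let $L$ be a martingale in a Euclidean space with $L_0=0$ and increments of norm at most $a$. Let $\langle L\rangle_t=\sum_{s\le t}\E[|L_s-L_{s-1}|^2\mid\mathcal F_{s-1}]$. Then
\[
\Pr(\exists t:|L_t|\ge y,\ \langle L\rangle_t\le v)\le2\exp\{-y^2/(2v+2ay/3)\}.
\]
This is the Bernstein form of \citet[Theorem 3.4]{pinelis}, applied after stopping before $\langle L\rangle$ exceeds $v$.
\item[(F2)] If $\psi\in L^2(\mathcal N(0,1))$ has coefficients $\hat\psi_k$ in the orthonormal Hermite basis, then $\sum_k\hat\psi_k^2t^k\le\|\psi\|_{1+t}^2$ for $0<t\le1$ \citep{nelson}.
\item[(F3)] If $\phi$ is a symmetric square-integrable kernel of degree $d$ that integrates to zero in each argument, then $n^{d/2}U_n(\phi)\Rightarrow\mathcal I_d(\phi)$, and $\E[\mathcal I_d(\phi)^2]=d!\|\phi\|^2$ \citep{dynkin}.
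\item[(F4)] Suppose $F(m,g)$ is convex and lower semicontinuous in $m$ on a compact convex set, and concave and continuous in $g$ on a convex set. Then $\min_m\sup_gF=\sup_g\min_mF$ \citep{sion}.
\end{enumerate}

\subsection{Useful lemmas}

Let $\cO$ denote the observed data: the covariates, the seed and the queried labels. The event that the queried set equals a given $J$ is determined by the covariates, the seed and $Y_J$. Hence, given $\cO$, the unqueried labels are independent with laws $K(\cdot\mid X_i)$. Writing $\xi_A=\prod_{i\in A}\xi_i$, we obtain for every design
\begin{equation}\label{eq:cond}
\E[g(Z_S)\mid\cO]=\sum_{A\subset S}\xi_A\,g_A(Z_S).
\end{equation}

\begin{lemma}\label{lem:score}
Let $g_k\in\cH_k$ and $H=\sum_{k=d}^r\binom rkU_n(g_k)$. Under any design, every unbiased estimator satisfies
\[
\Var(T)\ge2\sum_{k=d}^ra_{n,k}\langle h^{(k)},g_k\rangle-\E\big[\E(H\mid\cO)^2\big].
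\]
\end{lemma}

\begin{proof}
We may assume $\Var(T)<\infty$. Let $u$ be bounded with $\E[u(Z)]=0$. Unbiasedness under $(1+tu)\,dP$ gives $\E[\{T-U_n(h)\}\prod_i(1+tu(Z_i))]=0$ for all small $t$. The coefficient of $t^k$ shows that $T-U_n(h)$ is orthogonal to $U_n(u^{\otimes k})$. By polarization, the kernels $u^{\otimes k}$ span a dense subspace of $\cH_k$. Therefore
\[
\E[(T-\theta^*)\E(H\mid\cO)]=\E[U_n(h)H]=\sum_ka_{n,k}\langle h^{(k)},g_k\rangle .
\]
Now expand $\E[\{T-\theta^*-\E(H\mid\cO)\}^2]\ge0$.
\end{proof}

\begin{lemma}\label{lem:bern}
For any symmetric functions $m_j:\cX^j\to[0,1]$ with $m_0=1$,
\begin{equation}\label{eq:var}
V_k(m)=\sup_{g\in\cH_k}\{2\langle h^{(k)},g\rangle-Q(g,m)\}.
\end{equation}
Under a random rule with inclusion probabilities $m$, every unbiased estimator has variance at least $\sum_{k=d}^ra_{n,k}V_k(m)$. If $m_r$ is bounded away from zero, this bound is attained by the unbiased estimator
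\[
T_m=\binom nr^{-1}\sum_{|S|=r}\ \sum_{A\subset S}\frac{\xi_A}{m_{|A|}(X_A)}\,h_A(Z_S).
\]
\end{lemma}

\begin{proof}
Components with different $A$ are orthogonal. So the expression in \eqref{eq:var} equals $\sum_A\E[2h_A^{(k)}g_A-g_A^2m_{|A|}]$, which is at most $V_k(m)$. For the reverse inequality take $g=\sum_Ah_A^{(k)}/\{m_{|A|}(X_A)+t\}$ with $t>0$. This kernel is symmetric. Each summand integrates to zero in $y_j$ for $j\in A$, and in $z_j$ for $j\notin A$. Thus $g\in\cH_k$, and the summands are its components $g_A$. The value at $g$ is at least $\sum_A\E[(h_A^{(k)})^2/(m_{|A|}+t)]$, which increases to $V_k(m)$ as $t\downarrow0$.

Next let $g_k\in\cH_k$, and let $w_A$ be bounded functions of $\Pi$ and $(X_i,\omega_i)_{i\in A}$. We claim that the variables $w_A(g_{|S|})_A(Z_S)$, indexed by pairs $A\subset S$, are orthogonal. If $A\ne A'$, integrate out a label indexed by $A\triangle A'$. If $A=A'$ and $S\ne S'$, integrate out a $Z_j$ with $j\in S\triangle S'$.

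With $w_A=\xi_A$, \eqref{eq:cond} now gives $\E[\E(H\mid\cO)^2]=\sum_ka_{n,k}Q(g_k,m)$. Lemma~\ref{lem:score} and \eqref{eq:var} yield the lower bound. With $w_A=\xi_A/m_{|A|}(X_A)$, we have $\E[T_m\mid Z_1,\ldots,Z_n]=U_n(h)$, and \eqref{eq:hoeff} gives
\[
T_m=\theta^*+\sum_{k=d}^r\binom rk\binom nk^{-1}\sum_{|S|=k}\sum_{A\subset S}w_Ah_A^{(k)}(Z_S).
\]
Orthogonality gives the stated variance.
\end{proof}

The next lemma is a good-$\lambda$ argument in the manner of \citet{burkholder}, keeping track of the exponent.

\begin{lemma}\label{lem:self}
For $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. Let $\kappa>0$, and let $(L_t)_{t\le t_0}$ be as in {\rm(F1)}, with $a$ small enough in terms of $(\epsilon,\kappa)$. Then
\[
\E\Big[\max_{0\le t\le t_0}\big(|L_t|^2-\kappa\langle L\rangle_t\big)\Big]\le a+C_\epsilon e^{-\kappa/(2+\epsilon)}\,\E|L_{t_0}|^2 .
\]
\end{lemma}

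\begin{proof}
Choose $\zeta\in(0,1/4)$ with $2(1+\zeta)^2/(1-2\zeta)^2<2+\epsilon$. For $j\ge0$ put $y_j=(1+\zeta)^j\sqrt a$ and
\[
B_j=\{\exists t:|L_t|>y_j,\ \kappa\langle L\rangle_t\le y_{j+1}^2\}.
\]
If the maximum exceeds $a$, then at a maximizing time $|L_t|\in(y_j,y_{j+1}]$ for some $j$, and $B_j$ occurs. So the maximum is at most $a+\sum_jy_{j+1}^2\I_{B_j}$.

Let $L^*=\max_t|L_t|$ and assume $\sqrt a\le\zeta$. At the first time $|L|$ exceeds $\zeta y_j$, it is at most $2\zeta y_j$. On $B_j$ the martingale then moves by at least $(1-2\zeta)y_j$, with variation at most $y_{j+1}^2/\kappa$. Apply (F1) conditionally at that time, and use $ay_j\le\sqrt a\,y_j^2$. For small $a$,
\[
\Pr(B_j)\le2\exp\Big\{-\frac{(1-2\zeta)^2\kappa}{2(1+\zeta)^2+\kappa\sqrt a}\Big\}\Pr(L^*>\zeta y_j)\le2e^{-\kappa/(2+\epsilon)}\Pr(L^*>\zeta y_j).
\]
Finally, $\sum_jy_{j+1}^2\I\{L^*>\zeta y_j\}\le C_\zeta(L^*)^2$, and $\E(L^*)^2\le4\E|L_{t_0}|^2$.
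\end{proof}

The main lemma has the following setting. Fix positive semidefinite $M\times M$ matrices $\Sigma_0,\ldots,\Sigma_N$, a probability vector $(p_1,\ldots,p_N)$, and $p_0=1$. For each $n$, let $\Delta_1,\ldots,\Delta_{2n}$ be martingale differences in $\mathbb R^M$ with $|\Delta_t|\le C_0n^{-1/2}$. Each step is, predictably, either \emph{idle}, with $\Delta_t=0$, or of a \emph{type} $x_t\in\{0,\ldots,N\}$, with conditional covariance $\Sigma_{x_t}/n$. The numbers $n_x$ of steps of type $x$ satisfy
\begin{equation}\label{eq:counts}
n_x/n\le p_x+o_p(1)\quad(0\le x\le N),\qquad\sum_{x\ge1}n_x/n\le b+o_p(1).
\end{equation}
Let $c$ be a symmetric $d$-linear map from $\mathbb R^M$ to a Euclidean space. With $|\cdot|$ the Hilbert--Schmidt norm, define
\[
w(x)=\big|c(\Sigma_{x_1}^{1/2}\cdot,\ldots,\Sigma_{x_d}^{1/2}\cdot)\big|^2,\qquad
\Psi(v)=\sum_{x\in\{0,\ldots,N\}^d}w(x)\,v^x,\qquad v^x=\prod_jv_{x_j}.
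\]
Let $\Psi^*$ be the maximum of $\Psi$ on the convex set $\mathcal T=\{v:0\le v_x\le p_x,\ \sum_{x\ge1}v_x\le b\}$.

\begin{lemma}\label{lem:iter}
Let $\Gamma_1=1$. For $d\ge2$ let $\Gamma_d$ be as in \eqref{eq:Gamma}, with a suitable constant depending only on $(d,\epsilon)$. Then $L=\sum_{t_1<\cdots<t_d}c(\Delta_{t_1},\ldots,\Delta_{t_d})$ satisfies
\[
\limsup_n\ d!\,\E|L|^2\le\Gamma_d\Psi^* .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: stopping.} Let $S^{(j)}_t=\sum_{t_1<\cdots<t_j\le t}\Delta_{t_1}\otimes\cdots\otimes\Delta_{t_j}$. Since $\sum_t|\Delta_t|^2\le2C_0^2$, Burkholder's inequality and induction on $j$ show that $\max_t|S_t^{(j)}|$ is bounded in $L^4$, uniformly in $n$.

Choose $\epsilon_n\to0$ such that \eqref{eq:counts} holds with error $\epsilon_n$ with probability tending to one. Find the first step $t$ that would violate these bounds, or for which $\max_{j<d}|S^{(j)}_{t-1}|>n^{1/4}$. Make it and all later steps idle. This change is predictable and occurs with probability tending to zero. By the $L^4$ bounds it alters $\E|L|^2$ by $o(1)$. We work with the modified process.

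\emph{Step 2: a recursion.} For $1\le k\le d$ and $x\in\{0,\ldots,N\}^k$, let
\[
L_x(t)=\sum_{t_1<\cdots<t_{d-k}\le t}c(\Delta_{t_1},\ldots,\Delta_{t_{d-k}},\Sigma_{x_1}^{1/2}\cdot,\ldots,\Sigma_{x_k}^{1/2}\cdot).
\]
For $k=d$ this is a constant with squared norm $w(x)$. For $k<d$ it is a martingale starting at zero, with increments $O(n^{-1/4})$. Below, sums over time run over non-idle steps. Then
\[
\langle L_x\rangle_t=\frac1n\sum_{s\le t}|L_{(x_s,x)}(s-1)|^2,
\]
where $(x_s,x)$ is the list $x$ preceded by the type of step $s$. Put
\[
E_k=n^{-k}\,\E\sum_{t_1<\cdots<t_k}\big|L_{(x_{t_1},\ldots,x_{t_k})}(t_1-1)\big|^2 .
\]
We have $E_1=\E|L|^2$. By symmetry of $w$, $d!E_d\le\E[\Psi((n_x/n)_x)]\le\Psi^*+o(1)$. This proves the case $d=1$, and we proceed by induction on $d$.

For $k<d$, let $\kappa_k=(2+\epsilon)k\Lambda$ and $D_x=\max_t\{|L_x(t)|^2-\kappa_k\langle L_x\rangle_t\}\ge0$. Insert $|L_x|^2\le\kappa_k\langle L_x\rangle+D_x$ into $E_k$. At most $n^k(p^x+o(1))$ tuples have the type sequence $x$. Lemma~\ref{lem:self} therefore gives
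\begin{equation}\label{eq:rec}
E_k\le\kappa_kE_{k+1}+C_\epsilon b^k\sum_{x\in\{0,\ldots,N\}^k}p^x\,\E|L_x(2n)|^2+o(1).
\end{equation}

\emph{Step 3: the error term.} The vector $(\sqrt{p^x}L_x(2n))_x$ is an iterated sum of order $d-k$ for another symmetric multilinear map. Its polynomial is $\Psi'(v)=\sum_{x',x}w(x',x)v^{x'}p^x$. Since $bp\in\mathcal T$ and $w\ge0$, every $v\in\mathcal T$ satisfies
\[
b^k\Psi'(v)\le\Psi(v+bp)=2^d\,\Psi\big((v+bp)/2\big)\le2^d\Psi^*.
\]
By the induction hypothesis, \eqref{eq:rec} becomes $E_k\le\kappa_kE_{k+1}+2^dC_\epsilon\Gamma_{d-k}\Psi^*+o(1)$. Iterating,
\[
\limsup_n\ d!\,E_1\le\Big\{\prod_{k=1}^{d-1}\kappa_k+d!\,2^dC_\epsilon\sum_{k=1}^{d-1}\kappa_1\cdots\kappa_{k-1}\Gamma_{d-k}\Big\}\Psi^*.
\]
The product equals $(d-1)!\{(2+\epsilon)\Lambda\}^{d-1}$. Each term of the sum is at most $(1+\Lambda)^{d-2}$ times a constant depending only on $(d,\epsilon)$.
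\end{proof}

\subsection{Proof of Proposition \ref{prop:unb}}

\begin{proof}
Given the data, the weights $\xi_j/\pi(X_j)$ are independent with mean one. Each summand of \eqref{eq:est} is multilinear in these weights, and it equals $h(Z_S)$ when they are all set to one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

\begin{proof}
Part (a) is Lemma~\ref{lem:bern} with $m_k=\pi^{\otimes k}$, in which case $T_m=U^{\pi,K}$.

For (b), symmetry shows that $s_k=0$ a.e.\ outside $\cX_0^k$ for $k\ge1$. So $V$ depends only on the restriction of $\pi$ to $\cX_0$, and it is nonincreasing in $\pi$. This settles the case $\Pr(X\in\cX_0)\le b$. Assume now that $\Pr(X\in\cX_0)>b$.

\emph{Existence and uniqueness.} The function $1/(t_1\cdots t_k)$ is strictly convex on the positive orthant, so $V$ is convex. By Fatou's lemma $V$ is lower semicontinuous in $L^2(P_X)$, hence weakly lower semicontinuous. It attains its minimum on the weakly compact set $\cP_b$. The minimum is finite, as $\pi\equiv b$ shows.

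If $V(\pi)<\infty$, then $\E[G_\pi/\pi]\le dV(\pi)<\infty$. Hence $\pi>0$ and $\varphi:=G_\pi/\pi^2\in(0,\infty)$ a.e.\ on $\cX_0$. For each non-null $B\subset\cX_0$, some $s_k$ with $k\ge1$ has positive integral over $B\times\cX^{k-1}$. Thus, where finite, $V$ is strictly convex and strictly decreasing in $\pi|_{\cX_0}$. A minimizer must therefore vanish off $\cX_0$ and spend the whole budget, and it is unique.

\emph{Necessity of \eqref{eq:fp}.} Let $\pi$ be the minimizer. Take non-null sets $B_1\subset\cX_0$ and $B_2\subset\cX_0\cap\{\pi\le1-\zeta\}$ with $\zeta>0$, and put $u=\I_{B_2}/\E[\pi\I_{B_2}]-\I_{B_1}/\E[\pi\I_{B_1}]$. The rule $\pi(1+tu)$ is feasible for small $t>0$. By dominated convergence, the derivative of $V$ along this path at $t=0$ is $-\E[\varphi\pi u]$, which must be nonnegative. So the $\pi$-weighted mean of $\varphi$ on $B_2$ is at most that on $B_1$. It follows that $\varphi$ equals a constant $c^{-2}$ on the non-null set $\cX_0\cap\{\pi<1\}$, and is at least $c^{-2}$ on the rest of $\cX_0$. This is \eqref{eq:fp}.

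\emph{Sufficiency.} Let $\pi$ satisfy \eqref{eq:fp} with $V(\pi)<\infty$, and let $\pi'\in\cP_b$. The tangent inequality for $1/(t_1\cdots t_k)$ gives
\[
V(\pi')\ge V(\pi)-\E[\I_{\cX_0}\varphi\,(\pi'-\pi)]\ge V(\pi)-c^{-2}\,\E[\I_{\cX_0}(\pi'-\pi)]\ge V(\pi).
\]

The lower bound in (c) follows from (a). For the stated rules, $V(\pi_n)\le\tau_n^{-d}V(\pi^*)$ and $V_k(\pi_n)\le(b^{-1}\log n)^k\|h^{(k)}\|^2$. Since $a_{n,k}/a_{n,d}=O(1/n)$ for $k>d$, the equality in (a) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:learn}}

\begin{proof}
Condition on the pilot. Unbiasedness is Proposition~\ref{prop:unb}. Following \citet{wang}, generate the learned and the oracle decisions from the same $\omega_j$. Denote the resulting inverse probability weights by $\hat w_j$ and $w_j$. Given $X_j$, each of $w_j,1-w_j,\hat w_j,1-\hat w_j$ has second moment at most $1/\lambda$, and
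\[
\E[(\hat w_j-w_j)^2\mid X_j]=\frac{|\hat\pi_\tau-\pi_\tau^*|}{\hat\pi_\tau\pi_\tau^*}(X_j)\le\lambda^{-2}|\hat\pi-\pi^*|(X_j).
\]
Applying the learned operators to $h^{(k)}$ gives the kernel
\[
\hat\phi_k=\sum_{A\subset[k]}\ \prod_{j\in A}(1-\hat w_j)\prod_{j\notin A}\hat w_j\ \Big(\prod_{j\in A}\hat K_j\Big)h^{(k)}.
\]
By Assumption~\ref{ass:learn}, \eqref{eq:hoeff} holds pointwise, so $\hat U=\theta^*+\sum_{k\ge d}\binom rkU_n(\hat\phi_k)$. Integrating $\hat\phi_k$ over $\omega_j$ removes the $j$th operator, and then integrating over $Z_j$ gives zero. Hence $\Var(\hat U)=\sum_{k\ge d}a_{n,k}\|\hat\phi_k\|^2$.

Since $|h^{(k)}|\le2^kB$, we have $\|\hat\phi_k\|\le4^kB\lambda^{-k/2}$. In $\hat\phi_d$, first replace $\hat K$ by $K$, and then replace the weights one at a time. This gives
\[
\|\hat\phi_d-\phi\|\le2^d\lambda^{-d/2}\big(\delta+d\,2^dB\sqrt{\eta/\lambda}\big).
\]
Also $\phi=\sum_Af_A\prod_{j\in A}w_j$ has orthogonal summands, so $\|\phi\|^2=V(\pi_\tau^*)\le\tau^{-d}V(\pi^*)$. The variance bound follows.

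The same estimates show that $n^{d/2}\{\hat U-\theta^*-\binom rdU_n(\phi)\}$ has conditional second moment $O(\delta^2+\eta+1/n)$. It therefore tends to zero in probability, and (F3) gives the limit law.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rand}}

\begin{proof}
Let $\mathcal M$ be the closure in $\prod_{k=1}^dL^2(P_X^k)$ of the set of inclusion probabilities of random rules. It is bounded and convex, hence weakly compact. On $\mathcal M$ the map $m\mapsto Q(g,m)$ is affine. It is norm continuous by dominated convergence, and so it is weakly continuous. By Fubini's theorem its maximum is $Q^*(g)$. Now \eqref{eq:var} and (F4) give
\[
\min_{m\in\mathcal M}V(m)=\sup_{g\in\cH_d}\{2\langle f,g\rangle-Q^*(g)\}.
\]
Lemma~\ref{lem:bern} gives $\Vrand\ge\inf V(m)\ge\min_{\mathcal M}V$.

Conversely, take random rules whose inclusion probabilities converge to a minimizer $m^*\in\mathcal M$. Modify each by using the constant rule $b$ with probability $t\in(0,1)$. All inclusion probabilities up to order $r$ are then at least $tb^r$. By dominated convergence, the values of $V$ converge to a limit that is at most $V(m^*)/(1-t)$. For each modified rule, Lemma~\ref{lem:bern} gives $\Var(T_m)/a_{n,d}\to V(m)$. Letting $t\downarrow0$ proves \eqref{eq:dual}.

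For the comparison, take any random rule and set $\pi=\{m_1+(d-1)b\}/d\in\cP_b$. The AM--GM inequality gives $\pi\ge(m_1b^{d-1})^{1/d}$. Also $m_k(x_1,\ldots,x_k)\le\min_jm_1(x_j)$. Hence, for $k\le d$,
\[
\pi(x_1)\cdots\pi(x_k)\ge(m_kb^{d-1})^{k/d}\ge m_kb^{d-1}.
\]
Thus $V(\pi)\le b^{1-d}V(m)$, and $\Vfix\le b^{1-d}\Vrand$.

For sharpness, use Example~\ref{ex:block} with $N$ equally likely strata and unit variances. Jensen's inequality gives $\Vfix=N^{1-d}b^{-d}$. Let $\Pi$ be the indicator of a uniformly chosen set of $\lfloor bN\rfloor$ strata. Then $V(m)=N^{2-d}/\lfloor bN\rfloor$, and $\Vfix/V(m)\to b^{1-d}$ as $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}(a) and of the case $d=1$}

\begin{proof}
Let $g=\sum_{l=1}^Mc_lu_l^{\otimes d}$ with bounded centered $u_l$. We claim that every sequence of designs satisfies
\begin{equation}\label{eq:key}
\limsup_n\binom nd\,\E\big[\E(U_n(g)\mid\cO)^2\big]\le\Gamma_d\,Q^*(g).
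\end{equation}
Given this, Lemma~\ref{lem:score} with $g_d=g/\Gamma_d$ and all other $g_k=0$ yields
\[
\Vall\ge\Gamma_d^{-1}\{2\langle f,g\rangle-Q^*(g)\}.
\]
Such $g$ are dense in $\cH_d$, and $(Q^*)^{1/2}$ is a seminorm bounded by the $L^2$ norm. So \eqref{eq:dual} gives $\Vall\ge\Vrand/\Gamma_d$. For $d=1$ we have $\Gamma_1=1$, and $\Vfix=\Vrand$ by Theorem~\ref{thm:rand}. It remains to prove \eqref{eq:key}.

\emph{Reduction to an iterated sum.} Write $u=(u_1,\ldots,u_M)$ and
\[
\alpha_i=n^{-1/2}\E[u(Z_i)\mid X_i],\qquad\beta_i=n^{-1/2}\xi_i\{u(Z_i)-\E[u(Z_i)\mid X_i]\}.
\]
Reveal the seed at time zero, then the covariates one by one, and then the labels in the order queried. Let $\Delta_t=\alpha_t$ for $t\le n$, and let $\Delta_{n+j}=\beta_i$ if the $j$th query is $i$. Steps after the last query are idle. These are martingale differences. Their conditional covariances are $\Sigma_0/n$ and $\Sigma(X_i)/n$, where $\Sigma_0=\Cov(\E[u(Z)\mid X])$ and $\Sigma(X)=\Cov(u(Z)\mid X)$.

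Let $e_d$ be the elementary symmetric polynomial of degree $d$. By \eqref{eq:cond},
\begin{equation}\label{eq:esym}
n^{-d/2}\binom nd\E[U_n(g)\mid\cO]=\sum_lc_l\,e_d\big((\alpha_{il}+\beta_{il})_{i\le n}\big).
\end{equation}
Compare this with $L=\sum_lc_l\,e_d((\Delta_{tl})_{t\le2n})$. For each $l$, the two lists have the same first power sum, which is bounded in every $L^p$. Their second power sums are bounded and differ by $2\sum_i\alpha_{il}\beta_{il}$. In query order this is a martingale with increments $O(1/n)$, so it tends to zero in every $L^p$. All higher power sums are $O(n^{-1/2})$. By Newton's identities, \eqref{eq:esym} and $L$ differ by $o(1)$ in $L^2$. The left side of \eqref{eq:key} therefore equals $\limsup_nd!\,\E[L^2]$. Here $L$ is the iterated sum for the form $c(v_1,\ldots,v_d)=\sum_lc_l\prod_jv_{jl}$.

\emph{Reduction to finitely many types.} Fix $\zeta>0$. Since $\Sigma(\cdot)$ is bounded, there is a measurable $\Sigma'(\cdot)$ with finitely many values and $\Sigma\preceq\Sigma'\preceq\Sigma+\zeta I$. Let $\Sigma_1,\ldots,\Sigma_N$ be its values of positive probability, and let $p_1,\ldots,p_N$ be these probabilities. When $i$ is queried, add to the increment $n^{-1/2}\{\Sigma'(X_i)-\Sigma(X_i)\}^{1/2}$ times a fresh vector of independent random signs, which the design ignores. Averaging the new iterated sum over the signs returns $L$, so its second moment is at least $\E[L^2]$.

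The new process satisfies the hypotheses of Lemma~\ref{lem:iter}. In particular, \eqref{eq:counts} follows from the law of large numbers and the budget. Direct expansion gives
\[
\Psi(v)=\sum_{l,l'}c_lc_{l'}\Big\{\Big(\sum_xv_x\Sigma_x\Big)_{ll'}\Big\}^d,\qquad
Q(g,\pi)=\sum_{l,l'}c_lc_{l'}\big\{(\Sigma_0+\E[\pi(X)\Sigma(X)])_{ll'}\big\}^d .
\]
Since $w\ge0$, the maximum of $\Psi$ is attained at some $v$ with $v_0=1$. The rule equal to $v_x/p_x$ on type $x$ belongs to $\cP_b$. Hence $\Psi^*\le Q^*(g)+O(\zeta)$. Apply Lemma~\ref{lem:iter} and let $\zeta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}(b)}

\begin{proof}
Throughout, $b$ is small enough in terms of $d$.

\emph{Step 1: the instance.} Choose a prime $q\in[\Lambda/b,2\Lambda/b]$, and put $N=q^3$ and $D=q^2$. For $u,v\in\mathbb F_q^3$, write $u\sim v$ if $u_3+v_3=u_1v_1+u_2v_2$. This is a standard point--plane incidence graph. Its adjacency matrix $\mathbf A$ is symmetric with row sums $D$. Counting common neighbors gives $\mathbf A^2=q^2I+q\one\one^\top-q\mathbf B$, where $\mathbf B_{uv}=\I\{(u_1,u_2)=(v_1,v_2)\}$ is positive semidefinite. Therefore
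\begin{equation}\label{eq:exp}
\|\mathbf A-q^{-1}\one\one^\top\|_{\rm op}\le q .
\end{equation}
Let $X$ be uniform on $[d]\times\mathbb F_q^3$. We call its value a \emph{cell} and its first coordinate a \emph{layer}. Let $Y=(Y(v))_{v\in\mathbb F_q^3}$ be an independent standard Gaussian vector. Let $h$ be the symmetrization of
\[
\sum_{v_1\sim\cdots\sim v_d}\ \prod_{\ell=1}^d\I\{x_\ell=(\ell,v_\ell)\}\,y_\ell(v_{\ell+1}),\qquad v_{d+1}:=v_d ,
\]
where the sum is over the $ND^{d-1}$ walks with $d$ vertices. Then $r=d$ and $h=f=f_{[d]}$. Appending $X$ to the label makes $h$ a function of the labels alone, if desired.

\emph{Step 2: random rules.} For $\pi\in\cP_b$, let $R_\ell$ be the diagonal matrix with entries $\pi(\ell,\cdot)$, and let $b_\ell$ be their mean. Then $\sum_\ell b_\ell\le db$ and $|R_\ell^{1/2}\one|^2=Nb_\ell$. By \eqref{eq:exp},
\[
\|R_\ell^{1/2}\mathbf AR_{\ell+1}^{1/2}\|_{\rm op}\le D\sqrt{b_\ell b_{\ell+1}}+q\le D\sqrt{(b_\ell+1/q)(b_{\ell+1}+1/q)} .
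\]
It follows that
\[
\frac{Q(h,\pi)}{\|h\|^2}=\frac{\one^\top R_1\mathbf AR_2\cdots\mathbf AR_d\one}{ND^{d-1}}\le\prod_{\ell=1}^d(b_\ell+1/q)\le b^d(1+1/\Lambda)^d .
\]
Taking $g$ proportional to $h$ in \eqref{eq:dual} gives
\begin{equation}\label{eq:randlow}
\Vrand\ge\|h\|^2\,b^{-d}(1+1/\Lambda)^{-d}.
\end{equation}

\emph{Step 3: a matrix form of the target.} For $\ell<d$ define matrices $W_\ell$, and define a column vector $W_d$, by
\[
W_\ell(u,v)=\I\{u\sim v\}\sqrt{\frac{dN}n}\sum_{i:X_i=(\ell,u)}Y_i(v),\qquad
W_d(u)=\sqrt{\frac{dN}n}\sum_{i:X_i=(d,u)}Y_i(u).
\]
Then $F=\one^\top W_1\cdots W_d$ is a deterministic multiple of $U_n(h)$, and $\E[F^2]\to ND^{d-1}$. Any feasible estimator $\hat F$ with $\E[\hat F\mid Z_1,\ldots,Z_n]=F$ therefore shows
\begin{equation}\label{eq:allup}
\Vall\le\|h\|^2\limsup_n\frac{\E[\hat F^2]}{ND^{d-1}} .
\end{equation}
With probability tending to one, every cell holds $(1\pm n^{-1/4})n/(dN)$ units. Otherwise we query all labels and return $F$. This respects the budget, and it adds $o(1)$ to $\E[\hat F^2]$, because $\E[F^2\mid X_1,\ldots,X_n]$ is bounded uniformly in $n$.

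In Steps 4--6 we condition on covariates in the good event, keep $b$ fixed and let $n\to\infty$. All error terms are uniform over that event. When the units of a cell are labeled independently at rate $\rho$, we write $\tilde W_\ell$ for the version of $W_\ell$ with weights $\xi_i/\rho$.

\emph{Step 4: the main pass.} Set $\gamma_1=1$, $\gamma_\ell=b^{1/4}$ for $1<\ell<d$, and $\gamma_d=b$. Let $\mathsf g$ be standard normal. For $\ell\ge2$, define $z_\ell$ by $\Pr(|\mathsf g|>z_\ell)=\gamma_\ell$, and put
\[
\psi_\ell(t)=\frac{t\,\I\{|t|>z_\ell\}}{\E[\mathsf g^2\I\{|\mathsf g|>z_\ell\}]}.
\]
This function is odd, with $\E[\mathsf g\psi_\ell(\mathsf g)]=1$ and $\|\psi_\ell\|_2^2\le1/(\gamma_\ell z_\ell^2)$.

Start from the row vector $\nu_1=\one^\top$. Given $\nu_\ell$, label the units in the cells $(\ell,u)$ with $\nu_\ell(u)\ne0$ independently at rate
\[
\rho_\ell=b\big/\max\{\gamma_\ell,\ |\mathrm{supp}\,\nu_\ell|/N\}\in[b,1].
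\]
This labels at most a fraction $b+o_p(1)$ of the layer. If $\ell<d$, then given $\nu_\ell$ and the labeling decisions, the coordinates of $\nu_\ell\tilde W_\ell$ are independent centered Gaussians with known variances $\sigma_v^2$. Set
\[
\nu_{\ell+1}(v)=\sigma_v\,\psi_{\ell+1}\big((\nu_\ell\tilde W_\ell)(v)/\sigma_v\big),
\]
with value zero if $\sigma_v=0$. The main pass returns $\hat F_0=\nu_d\tilde W_d$.

Let $\Phi_\ell=\limsup_n\E[|\nu_\ell|^2/\rho_\ell]$. Then $\Phi_1=N/b$ and $\limsup_n\E[\hat F_0^2]=\Phi_d$. We also have
\begin{equation}\label{eq:sig}
\E[\sigma_v^2\mid\nu_\ell]=(1+o(1))\,\rho_\ell^{-1}\sum_{u\sim v}\nu_\ell(u)^2 .
\end{equation}
Write $\gamma=\gamma_{\ell+1}$. The coordinates of $\nu_{\ell+1}$ are conditionally independent, and each is nonzero with probability at most $\gamma$. Since $\gamma N\ge b^{-2}$,
\[
\E\max\Big\{\gamma,\frac{1+\mathrm{Bin}(N,\gamma)}N\Big\}\le\gamma\{1+(\gamma N)^{-1}+(\gamma N)^{-1/2}\}\le\gamma(1+2b).
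\]
So the conditional mean of $\nu_{\ell+1}(v)^2/\rho_{\ell+1}$ is at most $(1+2b)\sigma_v^2/(bz_{\ell+1}^2)$. Summing over $v$ and using \eqref{eq:sig},
\begin{equation}\label{eq:Phi}
\Phi_{\ell+1}\le\frac{(1+2b)D}{b\,z_{\ell+1}^2}\,\Phi_\ell,\qquad\text{and in particular}\quad\Phi_\ell\le ND^{\ell-1}b^{-\ell}.
\end{equation}

\emph{Step 5: the bias.} For $\ell<d$, define
\[
e_\ell=\nu_\ell W_\ell-\E[\nu_{\ell+1}\mid\nu_\ell,Z_1,\ldots,Z_n].
\]
The expectation is over the labeling decisions in layer $\ell$. Thus $e_\ell(v)$ can be computed from $\nu_\ell$ and the labels in the cells $(\ell,u)$ with $u\sim v$. Telescoping gives
\begin{equation}\label{eq:tele}
F=\E\Big[\hat F_0+\sum_{\ell=1}^{d-1}e_\ell W_{\ell+1}\cdots W_d\ \Big|\ Z_1,\ldots,Z_n\Big].
\end{equation}

Write $\psi,z,\gamma$ for $\psi_{\ell+1},z_{\ell+1},\gamma_{\ell+1}$, and let $t_0=1/\Lambda$. By (F2), H\"older's inequality and $\gamma\ge b$,
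\[
\sum_k\hat\psi_k^2t_0^k\le\|\psi\|_2^2\,\gamma^{2/(1+t_0)-1}\le z^{-2}b^{-2t_0}=e^2/z^2\le1 .
\]
Hence $\sum_{k\ge3}\hat\psi_k^2t^k\le(\Lambda t)^3$ for $0\le t\le1/\Lambda$.

Draw two independent sets of labeling decisions in layer $\ell$. Given these and $\nu_\ell$, the two versions of $(\nu_\ell\tilde W_\ell)(v)$ are jointly Gaussian. Let $\sigma_v,\sigma_v'$ be their standard deviations and $t_v\in[0,1]$ their correlation, taken as zero if $\sigma_v\sigma_v'=0$. The function $\psi(t)-t$ has no Hermite component of degree below three, so
\[
\E[e_\ell(v)^2\mid\nu_\ell]=\E\Big[\sigma_v\sigma_v'\sum_{k\ge3}\hat\psi_k^2\,t_v^k\ \Big|\ \nu_\ell\Big].
\]
In each sampled cell, the fractions of units chosen by the first draw, by the second, and by both converge in probability to $\rho_\ell$, $\rho_\ell$ and $\rho_\ell^2$. Hence $t_v\le2\rho_\ell\le2b^{3/4}$ with probability tending to one, uniformly in $\nu_\ell$. On the exceptional event, use $\sigma_v\sigma_v'\le2b^{-2}\sum_{u\sim v}\nu_\ell(u)^2$ and $\|\psi\|_2<\infty$. Together with \eqref{eq:sig}, this gives
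\begin{equation}\label{eq:bias}
\limsup_n\E|e_\ell|^2\le(2\Lambda b^{3/4})^3D\,\Phi_\ell .
\end{equation}

\emph{Step 6: the correction passes.} For $1\le\ell<d$, pass $\ell$ first runs the main pass on the layers before $\ell$, which yields $\nu_\ell$. It then draws $v$ uniformly from $\mathbb F_q^3$. It labels all units in the cells $(\ell,u)$ with $u\sim v$, and all units in the cell $(\ell+1,v)$. These make up fractions $1/q+o(1)$ and $1/N+o(1)$ of their layers, both below $b$. It labels all later layers at rate $b$, and returns
\[
\hat F_\ell=N\,e_\ell(v)\,\big(W_{\ell+1}\tilde W_{\ell+2}\cdots\tilde W_d\big)(v).
\]
Given the data, $\hat F_\ell$ has the same mean as the $\ell$th summand in \eqref{eq:tele}. The layers are independent, and distinct walks contribute orthogonal terms. By \eqref{eq:Phi}, \eqref{eq:bias} and $N\le8\Lambda^3b^{-3}$,
\[
\limsup_n\E[\hat F_\ell^2]\le N\Big(\frac Db\Big)^{d-\ell-1}\limsup_n\E|e_\ell|^2\le64\Lambda^6b^{1/4}\cdot ND^{d-1}b^{-d}.
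\]

\emph{Step 7: conclusion.} Select each pass $\ell\ge1$ with probability $1/\Lambda$, and the main pass otherwise. Let $\hat F$ be the output of the selected pass divided by its selection probability. Every pass respects the budget, and $\E[\hat F\mid Z_1,\ldots,Z_n]=F$ by \eqref{eq:tele}. So \eqref{eq:allup} and \eqref{eq:Phi} give
\[
\Vall\le\|h\|^2b^{-d}\bigg\{\frac{(1+2b)^{d-1}}{\{1-(d-1)/\Lambda\}\prod_{\ell=2}^dz_\ell^2}+64(d-1)\Lambda^7b^{1/4}\bigg\}.
\]
As $b\to0$, $z_\ell^2\sim2\log(1/\gamma_\ell)$. Hence $\prod_{\ell=2}^dz_\ell^2\sim2\Lambda(\Lambda/2)^{d-2}=4^{2-d}(2\Lambda)^{d-1}$, and the second term in braces is negligible. Comparing with \eqref{eq:randlow} completes the proof.
\end{proof}

\end{document}
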